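# Two Nearly Spherical Quadratics Can Force Exponentially Many Active Set Changes on the Steepest Descent Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gläser, Grossmann and Lunze for the minimum circumscribed ball follows the steepest descent curve of a maximum of $m$ quadratic functions in $\mathbb R^n$ and stops whenever a new function becomes active. Since all Hessians equal the identity, no active set occurs at two stops. Hence there are fewer than $2^m$ stops in any dimension, and $O(m^{\lceil n/2\rceil})$ for fixed $n$. We show that both bounds fail if the Hessians are only required to be arbitrarily close to the identity. For two suitable quadratics and a suitable starting point, the same function becomes active $2^{\lfloor (n-1)/3\rfloor}$ times. The construction also gives a convex quadratic whose projected descent curve in a single ellipsoid reaches the boundary from the interior $2^{\lfloor n/3\rfloor}$ times. For fixed $n$, a second construction yields $\Omega(m^n)$ activations. These bounds concern the exact descent curve, not the cost of finding the minimizer by other means.

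**Keywords:** minimum circumscribed ball, mini–max problem, steepest descent, active set, finite termination, lower bound.

## 1. Introduction

Tolerance checks in coordinate measurement lead to mini–max problems, in which the largest distance between a geometrical element and the measured points is minimized. The basic convex case is the minimum circumscribed ball. For this case Gläser, Grossmann and Lunze [5] proposed to move in the steepest descent direction until a further data point becomes active. Related methods that shrink an enclosing ball are described in [4, 8].

The termination argument of [5] shows that no active set is met twice. It uses that all squared distances have the same Hessian. This property is lost as soon as the data points carry their own scalar products, for instance to model direction dependent measuring errors. The descent path is then curved, but one can still follow it and start a new sweep whenever a function becomes active. If the scalar products nearly agree, one might expect the number of sweeps to obey nearly the same bounds as before.

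Long descent paths are well known in polyhedral problems. The cube of Klee and Minty [9] was adapted to the steepest edge rule by Goldfarb and Sit [6]. Amenta and Ziegler [1] unified such examples and obtained paths with $\Theta(m^{\lfloor n/2\rfloor})$ edges for $m$ inequalities in fixed dimension $n$. Closest to our question is the exponential lower bound of Morin, Prabhu and Zhang [11] for a point that follows the steepest feasible direction in a polyhedron. All these examples need many constraints, because they work by visiting many different active sets. With two functions there are only three active sets, so a long path has to return to the same set again and again.

On the positive side, Hare and Lewis [7] give conditions under which the active set is eventually identified, and Shen and Pang [12] exclude an accumulation of switching times for a class of linear complementarity systems. Results of this kind do not bound the total number of changes considered here. We know of no earlier superpolynomial lower bound for a fixed number of convex quadratics.

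In this paper we give such a bound for two quadratics whose Hessians are arbitrarily close to the identity (Theorem 1), and for one quadratic on an ellipsoid (Theorem 2). We also treat many quadratics in fixed dimension (Theorem 3). Nested sweeps and a geometric scaling of the coordinates are ideas from [1, 6, 9]. The new ingredient is a mechanism by which one single constraint resets all finer coordinates, so that they can be used again.

## 2. Problem definition

We minimize
$$F(x):=\max_{i\in I}f_i(x),\qquad f_i(x):=\tfrac12\langle A_i(x-p^i),x-p^i\rangle+c_i,\qquad I:=\{1,\dots,m\},\tag{1}$$
over $\mathbb R^n$, where the $A_i$ are symmetric and positive definite. The ball problem is the case $A_i=\mathrm{Id}$, $c_i=0$. Throughout, $0<\delta<1$. We call a quadratic function **$\delta$-spherical** if its Hessian $A$ satisfies $\|A-\mathrm{Id}\|\le\delta$ in the spectral norm.

Let $I_0(x):=\{i:f_i(x)=F(x)\}$ be the active set. The **steepest descent curve** from a given point $x(0)$ is the locally Lipschitz solution of
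$$x'(t)\in-\partial F(x(t))=-\operatorname{conv}\{\nabla f_i(x(t))\}_{i\in I_0(x(t))}\quad\text{for almost all }t\ge0.\tag{2}$$
It exists and is unique [2, Chapter III]. The same holds for the **projected descent curve** $x'\in-\nabla f(x)-N_Q(x)$ of a convex quadratic $f$ in a closed convex set $Q$, where $N_Q$ is the normal cone and $x(0)\in Q$. For steepest descent in mini–max problems see also [3]. Differential equations below hold almost everywhere, with measurable multipliers.

We say that a curve has **at least $r$ activations** if there are times
$$s_1<t_1\le s_2<t_2\le\dots\le s_r<t_r\quad\text{with}\quad I_0(x(t_j))\not\subseteq I_0(x(s_j))\ \text{ for all }j.$$
A method that follows the curve and stops whenever a new index becomes active then needs at least $r$ sweeps.

For comparison we restate the termination argument of [5, Lemma 5] for curves and combine it with the upper bound theorem.

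**Lemma 1.** *If all $A_i=\mathrm{Id}$, every steepest descent curve is polygonal and has at most $2^m-m-1$ activations. For fixed $n$ it has $O(m^{\lceil n/2\rceil})$ activations.*

*Proof.* For a point $x$, let $\pi$ be the nearest point of $\operatorname{conv}\{p^i\}_{i\in I_0(x)}$ and put $d:=\pi-x$. Then $\langle p^i-\pi,d\rangle\ge0$ for $i\in I_0(x)$. Let $I'$ be the set of these indices with equality. We have $\pi\in\operatorname{conv}\{p^i\}_{i\in I'}$ and
$$f_i(x+sd)=f_i(x)-(s-\tfrac12s^2)|d|^2-s\langle p^i-\pi,d\rangle .$$
Hence $\pi$ minimizes $\max_{i\in I_0(x)}f_i$. The minimal value $\mu(x):=F(x)-\frac12|d|^2$ thus depends only on $I_0(x)$.

If $d=0$, the curve from $x$ is constant. Otherwise $\pi-e^{-t}d$ solves (2), with active set $I'$ for $t>0$, either forever or until a new index $i$ becomes active at a break point $\tilde x$. This index satisfies $\langle p^i-\pi,d\rangle<0$. So the convex hull belonging to $\tilde x$ contains points nearer to $\tilde x$ than $\pi$, and
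$$\mu(\tilde x)>F(\tilde x)-\tfrac12|\pi-\tilde x|^2=\mu(x).$$
The active sets at the break points are therefore distinct. Each has at least two elements, and every activation needs its own break point. This gives the first bound.

Distinct active sets belong to distinct faces of the polyhedron $\{(x,y):y\ge f_i(x)-\frac12|x|^2,\ i\in I\}\subset\mathbb R^{n+1}$. By the upper bound theorem [10] it has $O(m^{\lfloor (n+1)/2\rfloor})$ faces. □

**Remark 1.** The break points are the iterates of Algorithm 1 in [5], provided that its step is cut off at $\pi$ if it would pass this point. For $m=2$, Lemma 1 allows one activation, whatever the dimension.

**Remark 2.** Along a solution of $x'=-\nabla f_1(x)$, the difference $f_2-f_1$ is a real exponential sum with $O(n^2)$ terms. It therefore has $O(n^2)$ isolated zeros. An exponential number of activations can only arise if the contacts themselves prepare further contacts.

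## 3. Construction

We first study a motion in the unit ball of $\mathbb R^N$, $N=3k$, with the coordinates
$$z=(z_1,\dots,z_N)=(a_1,b_1,u_1,\dots,a_k,b_k,u_k).$$
Each coordinate $z_j$ is driven by an affine function $D_j$ of the preceding ones. At the boundary of the ball the coordinates are damped, the later ones much more strongly than the earlier ones.

The pair $a_l,b_l$ is a clock. It generates a parabola in time whose two sign changes throw $u_l$ twice across the ball. Before each crossing, $u_l$ takes up almost all the room left by the earlier coordinates, and so forces all later coordinates almost to zero. The next clock therefore starts afresh in each crossing.

**Construction 1** (drives for $k\ge1$ levels)

1. Set $q:=10^{-4}$, $\omega:=q^{10k}$ and $T_1:=1/20$.
2. For $l=1,\dots,k$ set
$$\alpha_l:=q^{2l+1},\qquad L_l:=\omega^lT_l,\qquad T_{l+1}:=q^{l+1}L_l,\qquad \Gamma_l:=\frac{51\,T_l}{\alpha_lL_l^2},$$
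$$D_{3l-2}:=\frac{\alpha_l}{T_l},\qquad D_{3l-1}:=\frac{a_l}{T_l},\qquad D_{3l}:=\frac{T_l}{L_l^2}\Big(\frac{b_l-10a_l}{\alpha_l}+40\Big).$$
3. Set $\Gamma:=\Gamma_k$ and $\rho:=\Gamma^{-4}$.

The $\Gamma_l$ increase with $l$. For $j\le3l$, the absolute values of the coefficients of $D_j$ have a sum of at most $\Gamma_l$. From $\Gamma\ge\omega^{-2}$ we get
$$4N\le\Gamma,\qquad \max\{\rho,\sqrt\rho,\Gamma\rho\}\le\omega .\tag{3}$$

We call an absolutely continuous curve $z:[0,1]\to\mathbb R^N$ **admissible** if $z(0)=0$, $|z|\le1$ and
$$z_j'=D_j(z)+r_j(t)-\nu(t)\gamma_jz_j,\qquad j=1,\dots,N,\tag{4}$$
where

- $|r_j|\le\rho/2$,
- $\nu\ge0$ is bounded and vanishes wherever $|z|<1$,
- the $\gamma_j$ are positive constants with $\gamma_j\le\Gamma^{-10}\gamma_{j+1}$.

For the rest of this section $z$ is admissible. The room left by the first $j$ coordinates is
$$g_j:=1-z_1^2-\dots-z_j^2,\qquad g_0:=1.$$
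A coordinate moves almost freely as long as it leaves some room.

**Lemma 2.** *For every $j$ we have*
$$\int_{\{g_j\ge\rho\}}\nu\gamma_j\,dt\le\rho/2.\tag{5}$$
*Moreover, for $s<t$,*
$$\Big|z_j(t)-z_j(s)-\int_s^tD_j\Big|\le\rho\qquad\text{if }g_j\ge\rho\text{ on }(s,t),\tag{6}$$
$$|z_j(t)|\le|z_j(s)|+\int_s^t|D_j|+\rho\qquad\text{in any case.}\tag{7}$$

*Proof.* Multiplying (4) by $z_j$, summing and integrating gives
$$\int_0^1\nu\sum_i\gamma_iz_i^2\,dt\le2N\Gamma.$$
Where $\nu>0$ and $g_j\ge\rho$, we have $|z|=1$ and thus $\sum_{i>j}z_i^2\ge\rho$. At these times $\sum_i\gamma_iz_i^2\ge\Gamma^{10}\gamma_j\rho$. So the integral in (5) is at most $2N\Gamma^{-5}\le\rho/2$. Estimate (6) follows from (4) and (5). Estimate (7) holds because the damping term never increases $|z_j|$. □

For $1\le l\le k+1$, an **opening of level $l$** is an interval $[t_0,t_0+20T_l]\subseteq[0,1]$ such that
$$|z_j(t_0)|\le\sqrt\rho\quad\text{for all }j>3l-3,\tag{8}$$
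$$g_{3l-3}\ge q^{4l}\quad\text{on }[t_0+T_l,\,t_0+20T_l].\tag{9}$$
Condition (8) is the reset, and (9) provides room for level $l$. The interval $[0,1]$ is an opening of level 1.

**Lemma 3.** *Every opening of level $l\le k$ contains two disjoint closed intervals with the following property. Each of them contains an opening of level $l+1$ and, to the right of it, an interval on which $\int\nu>0$.*

*Proof.* We omit the index $l$ from $a,b,u,\alpha,T,L$. Put $h:=q^{2l+2}$ and $T_+:=T_{l+1}=\sqrt h\,L$. Let $t_0$ be the left end of the opening, $t_1:=t_0+T$ and $J:=[t_1,t_0+20T]$.

*Step 1: the clock.* Write $t=t_0+sT$ with $0\le s\le20$. Since $\sqrt\rho+\rho\le\alpha$, (7) and (8) give
$$|a|\le\alpha(1+s),\qquad |b|\le\alpha(1+s+\tfrac12s^2).$$
Thus $a^2+b^2\le5\cdot10^4\alpha^2\le\frac34q^{4l}$, and (9) yields
$$g_{3l-1}\ge\tfrac14q^{4l}\ge\rho\quad\text{on }J.\tag{10}$$
So (6) applies on $J$ to all $j\le3l-1$. Define
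$$v(t):=\frac{a(t_1)}{\alpha}+\frac{t-t_1}{T},\qquad \beta:=\frac{b(t_1)}\alpha-\frac{v(t_1)^2}2 .$$
Then $|v(t_1)|\le2$ and $-5\le\beta\le3$. By (6) we have $|a-\alpha v|\le\rho$ and $|b-\alpha(\frac12v^2+\beta)|\le20\rho$ on $J$. Consequently
$$|D_{3l}(z(t))-P(t)|\le\frac{30\rho T}{\alpha L^2}\le\Gamma\rho\quad\text{on }J,\tag{11}$$
where
$$P:=\frac{T}{2L^2}\big((v-10)^2-w^2\big),\qquad w:=\sqrt{20-2\beta}\in[3.7,\,5.5].$$
The two zeros of $P$ lie in $[t_1+2T,t_1+18T]$ and are at least $7T$ apart. For either zero $\tau$,
$$\frac{3|t-\tau|}{L^2}\le|P(t)|\le\frac{6|t-\tau|}{L^2}\qquad\text{if }|t-\tau|\le T.\tag{12}$$
The two intervals $W:=[\tau-2L,\tau+2L]$ are disjoint and lie in $J$. We show that each has the stated property. Fix one of them. After changing the signs of $u$ and of its drive if necessary, we may assume that on $W$ the function $P$ is positive before $\tau$ and negative after $\tau$.

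*Step 2: the room for $u$ is almost constant on $W$.* Put $R:=\sqrt{g_{3l-1}(\tau)}$. By (10), $R\ge\frac12q^{2l}$.

We have $L/T\le\omega$, and $L\Gamma_{l-1}=51\omega q^{1-l}$ if $l>1$. Hence $L|D_j|\le\omega q^{-k}$ for all $j\le3l-1$. By (6), each of these coordinates differs on $W$ by at most $3q^{9k}$ from its value at $\tau$. Therefore
$$|g_{3l}-(R^2-u^2)|+\rho\le19k\,q^{9k}\le\frac{q^{4k+2}}{20}\le\frac{Rh}{10}\quad\text{on }W.\tag{13}$$
Consider the closed set
$$U:=\{t\in W:\ u(t)\ge0,\ g_{3l}(t)\le\rho\}.$$
From (13) and $g_{3l}\ge0$ we obtain
$$u\le R+\frac h{10}\ \text{ on }W,\qquad u\ge R-\frac h{10}\ \text{ on }U.\tag{14}$$
At a time in $W\setminus U$, either $u<0$, so that the damping increases $u$, or $g_{3l}>\rho$, so that (5) controls the damping. Since $\Gamma\rho+\rho\le h/10$, (4) and (11) give
$$u(t)\ge u(s)+\int_s^tP-\frac h{10}\qquad\text{if }(s,t)\subseteq W\setminus U.\tag{15}$$

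*Step 3: the reset.* By (12), $\int_{\tau-2L}^\tau P\ge6$. As $|u|\le1$, (15) shows that $U$ meets $[\tau-2L,\tau]$. Let $t_*$ be its last point in this interval. Then (12), (14) and (15) yield
$$\frac{3(\tau-t_*)^2}{2L^2}\le\int_{t_*}^\tau P\le\frac{3h}{10}.$$
Hence $\tau-\frac12T_+\le t_*\le\tau$. Because $g_{3l}(t_*)\le\rho$ and $|z|\le1$, condition (8) for level $l+1$ holds at $t_*$.

*Step 4: the new opening.* Note that $20T_+<L$. Let $t\in[\tau,\tau+20T_+]$. We apply (15) from the last point of $U$ in $[t_*,t]$. With (12) and (14) this gives
$$u(t)\ge R-\frac h5-1200h>0.$$
So the damping does not increase $u$ on $[\tau,\tau+20T_+]$. If in addition $t\ge\tau+\frac12T_+$, it follows that
$$u(t)\le u(\tau)+\int_\tau^tP+\frac h{10}\le R+\frac h5-\frac{3h}8=R-\frac{7h}{40}.$$
By (13),
$$g_{3l}(t)\ge\frac{7Rh}{40}-\frac{Rh}{10}\ge\frac3{80}\,q^{4l+2}\ge q^{4l+4}.$$
This covers all $t\in[t_*+T_+,t_*+20T_+]$. Thus $[t_*,t_*+20T_+]\subset W$ is an opening of level $l+1$, and it ends before $\tau+L$.

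*Step 5: the next contact.* By (12), $\int_{\tau+L}^{\tau+2L}P\le-9/2$. If $\nu$ vanished almost everywhere on this interval, $u$ would decrease by more than 4. This contradicts $|u|\le1$. □

**Lemma 4.** *For every admissible curve there are $2^k$ disjoint intervals $[s_i,t_i]\subset[0,1]$ with $|z(s_i)|<1$ and $\int_{s_i}^{t_i}\nu>0$. In particular, each of them contains a time with $|z|=1$.*

*Proof.* By Lemma 3 and induction there are $2^{k-1}$ disjoint openings of level $k$. One more application gives $2^k$ disjoint intervals $W$. In each of them let $s_i$ be the right end of the opening of level $k+1$, and let $t_i$ be the right end of $W$. By (9), $g_N(s_i)>0$. □

## 4. Examples

We now realize (4) by descent curves. Write $D_j(z)=\sum_{i=0}^{j-1}\kappa_{ji}z_i$ with $z_0:=1$, and put $\varepsilon:=\delta\Gamma^{-6}$. Define symmetric matrices $S$ and $B$, with rows and columns numbered $0,\dots,N$, by
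$$S_{ji}=S_{ij}:=\kappa_{ji}\varepsilon^{j-i}\ \ (i<j),\qquad S_{jj}:=0,\qquad B:=\operatorname{diag}(-1,\varepsilon^{-2},\dots,\varepsilon^{-2N}).$$
By (3),
$$\|S\|\le N\Gamma\varepsilon\le\delta\rho/4.\tag{16}$$
Because $S$ is symmetric, later coordinates act back on earlier ones. This produces the terms
$$E_j(z):=\sum_{i>j}\kappa_{ij}\varepsilon^{2(i-j)}z_i,\qquad |E_j(z)|\le2N\Gamma\varepsilon^2\le\rho/6\quad\text{for }|z|\le2,\ 0\le j\le N.\tag{17}$$

**Example PAIR.** Two data points carry two almost equal scalar products.

**Theorem 1.** *Let $n\ge4$. There are symmetric rational $n\times n$ matrices $A_1,A_2$ with $\|A_i-\mathrm{Id}\|\le\delta$, whose entries have $O(n^4+n\log(1/\delta))$ bits, with the following property. For any $p^1,p^2\in\mathbb R^n$ there is a starting point from which the steepest descent curve of*
$$F(x)=\max_{i=1,2}\tfrac12\langle A_i(x-p^i),x-p^i\rangle$$
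*has at least $2^{\lfloor (n-1)/3\rfloor}$ activations. For $p^1=p^2=0$ one can start at a coordinate unit vector. The bound persists under all sufficiently small perturbations of the two quadratics and of the starting point.*

*Proof.* We may assume that $\delta$ is a power of $1/2$. Let $k:=\lfloor (n-1)/3\rfloor$ and number the coordinates from 0. If $n>N+1$, extend $S$ and $B$ by zeros. Put
$$\eta:=\tfrac12\delta\varepsilon^{2N},\qquad A_1:=\mathrm{Id}-\eta S,\qquad A_2:=A_1+\eta B.$$
Then $\|A_i-\mathrm{Id}\|\le\delta$. The numbers in Construction 1 have $O(k^3)$ bits, which gives the stated size of the entries.

First let $p^1=p^2=0$ and $x(0)=(1,0,\dots,0)$. The coordinates beyond $x_N$ remain zero. The functions are homogeneous, so $y(t):=e^{t/\eta}x(t/\eta)$ has the same active set as $x(t/\eta)$. By (2),
$$y'=Sy-\nu By,\qquad 0\le\nu\le1,$$
where $\nu=0$ if $\langle By,y\rangle<0$ and $\nu=1$ if $\langle By,y\rangle>0$.

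As long as $y_0>0$, put $z_j:=y_j/(\varepsilon^jy_0)$ for $j=1,\dots,N$. Then $\langle By,y\rangle=y_0^2(|z|^2-1)$ and $y_0'/y_0=E_0+\nu$. Differentiation gives
$$z_j'=D_j(z)+(E_j-E_0z_j)-\nu(1+\varepsilon^{-2j})z_j .$$
By (17), the middle term has absolute value at most $\rho/2$ for $|z|\le2$. If $1<|z|\le2$, then $\nu=1$ and
$$\tfrac12(|z|^2)'\le6N\Gamma-\varepsilon^{-2}<0.$$
Thus $z$ cannot leave the unit ball, and $y_0'/y_0\ge-1$ keeps $y_0$ positive. The constants $\gamma_j:=1+\varepsilon^{-2j}$ satisfy $\gamma_j\le2\varepsilon^2\gamma_{j+1}\le\Gamma^{-10}\gamma_{j+1}$. So $z$ is admissible.

The active set is $\{1\}$ for $|z|<1$ and $\{1,2\}$ for $|z|=1$. Lemma 4 therefore gives an activation in each of the $2^k$ intervals $[s_i/\eta,t_i/\eta]$.

Next consider a sequence of perturbed problems $\tilde F$ whose coefficients and starting points tend to those above. Their curves $\tilde x$ stay in a common compact set $X$, because $\tilde F$ does not increase along them. We take $X$ large enough to contain the curve $x$ as well. The subgradient inequality gives
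$$\tfrac12(|x-\tilde x|^2)'\le F(\tilde x)-F(x)+\tilde F(x)-\tilde F(\tilde x)\le2\max_X|F-\tilde F|.$$
Hence $\tilde x\to x$ uniformly on $[0,1/\eta]$. In particular, the index 2 is eventually inactive at all times $s_i/\eta$.

Suppose that, along a subsequence, it stayed inactive throughout one interval $[s_i/\eta,t_i/\eta]$. In the limit we would get $x'=-A_1x$ on this interval, and so $\nu By=0$ on $[s_i,t_i]$. Since $y_0>0$, this contradicts $\int_{s_i}^{t_i}\nu>0$. The bound thus holds on an open neighborhood of the data.

Finally, let $p^1,p^2$ be arbitrary. For large $\Lambda$ the problem with the centers $p^i/\Lambda$ lies in this neighborhood. Multiplying its curve by $\Lambda$ gives the required curve for the centers $p^i$. □

**Example ELLIPSOID.** The same effect occurs with one smooth convex constraint.

**Theorem 2.** *Let $n\ge3$. There are a solid ellipsoid $Q\subset\mathbb R^n$ and a $\delta$-spherical quadratic whose projected descent curve, started at the center of $Q$, passes from the interior to the boundary of $Q$ in each of $2^{\lfloor n/3\rfloor}$ disjoint time intervals.*

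*Proof.* It suffices to treat $n=N=3k$. Further coordinates can be added as pure squares to the objective and to the constraint, and they remain zero. Put $\hat x:=(1,x)$ and
$$Q:=\Big\{x:\sum_{j=1}^N\varepsilon^{-2j}x_j^2\le1\Big\},\qquad f(x):=\frac\rho8|x|^2-\frac12\langle S\hat x,\hat x\rangle .$$
In the coordinates $z_j:=\varepsilon^{-j}x_j$, the projected descent curve of $f$ satisfies
$$z_j'=D_j(z)+\Big(E_j-\frac\rho4z_j\Big)-\nu\varepsilon^{-2j}z_j .$$
The multiplier $\nu\ge0$ vanishes in the interior of $Q$. It is bounded on $[0,1]$, because the curve is Lipschitz there. By (17), $z$ is admissible, and Lemma 4 applies. By (16), the function $4f/\rho$ is $\delta$-spherical. Its curve differs from that of $f$ only by a change of the time unit. □

**Example SLALOM.** In coordinate measurement the dimension is small and $m$ is large. Here we can use separate functions for each level, and Section 3 is not needed. This example uses the constants $c_i$ in (1), which Lemma 1 also permits.

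**Theorem 3.** *Let $n\ge2$ and $m\ge2n+1$. There are $m$ $\delta$-spherical quadratics on $\mathbb R^n$ with diagonal Hessians such that the steepest descent curve of their maximum, started at $0$, has at least*
$$\big(\lfloor (m-1)/n\rfloor-1\big)^n$$
*activations.*

*Proof.* Put $K:=\lfloor (m-1)/n\rfloor$, $M:=64K^2$, $C:=8nM$ and $\theta_i:=i/(2K)$ for $i=1,\dots,K$. Choose $\sigma>0$ with $2MC^{n+1}\sigma^2\le\delta/10$. Write $z_j:=\sigma^{-j}x_j$ for $j=1,\dots,n$, and $z_{n+1}:=0$. For $2\le j\le n+1$ and $1\le i\le K$ define
$$\varphi_{ji}:=1-(-1)^iz_j-M(z_{j-1}-\theta_i)^2,$$
$$f_0:=\tfrac12|x-(\sigma,0,\dots,0)|^2,\qquad f_{ji}:=f_0+(C\sigma^2)^j\varphi_{ji}.$$
The Hessian of $f_{ji}$ differs from $\mathrm{Id}$ in one diagonal entry, by $2MC^j\sigma^2\le\delta$. We add copies of $f_0-1$ until there are $m$ functions.

Let $\lambda_{ji}$ be the weight of $\nabla f_{ji}$ in (2), and put $\lambda_{1i}:=0$. Then
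$$z_j'=\chi_j-z_j+C^j\sum_i(-1)^i\lambda_{ji}+r_j,\qquad r_j:=2MC^{j+1}\sigma^2\sum_i\lambda_{j+1,i}(z_j-\theta_i),\tag{18}$$
where $\chi_1=1$ and $\chi_j=0$ otherwise. Here $|r_j|\le(|z_j|+\frac12)/10$.

If $f_{ji}$ is active, then $\varphi_{ji}\ge0$ and hence $(-1)^iz_j\le1$. So (18) gives $z_jz_j'<0$ whenever $|z_j|>2$. Consequently
$$|z_j|\le2,\qquad |r_j|\le\tfrac14,\qquad |z_j'|\le2C^j .$$
Now $\varphi_{ji}\ge0$ also forces $|z_{j-1}-\theta_i|<1/(4K)$. Thus for each $j$ at most one $f_{ji}$ is active.

Let $V:=F-f_0$ along the curve, and put $V_0:=(C\sigma^2)^{n+1}$. We claim that
$$V(t)\le V_0\qquad\text{for all }t.\tag{19}$$
We have $V(0)=0$. If $V>V_0$, only functions $f_{ji}$ with $2\le j\le n$ are active, and one of them has weight at least $1/n$. For this function, (18) yields
$$\varphi_{ji}'\le-\frac{C^j}n+3+4MC^{j-1}<0 .$$
The nonnegative difference $V-(C\sigma^2)^j\varphi_{ji}$ vanishes at this time, so its derivative is zero if it exists. Hence $V'<0$ almost everywhere on $\{V>V_0\}$, which proves (19).

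For $j\le n$, (19) gives $\varphi_{ji}\le C\sigma^2\le\frac14$. Therefore
$$z_{j-1}=\theta_i\quad\Longrightarrow\quad(-1)^iz_j\ge\tfrac34\qquad(2\le j\le n).\tag{20}$$
Call a time interval a *$j$-pass* if $z_j$ equals $0$ at one end and $\frac12$ at the other. There is a $1$-pass, since $z_1'\ge\frac14$ while $z_1\le\frac12$. In a $(j-1)$-pass we can choose times, in monotone order, at which $z_{j-1}$ equals $\theta_1,\dots,\theta_K$. By (20) there is a $j$-pass between any two consecutive ones. By induction there are $(K-1)^{n-1}$ non-overlapping $n$-passes.

In each $n$-pass choose times with $z_n=\theta_1,\dots,\theta_K$ in the same way. When $z_n=\theta_i$, we have $f_{n+1,i}-f_0=V_0$, so $f_{n+1,i}$ is active by (19). When $z_n=\theta_{i\pm1}$, we have $\varphi_{n+1,i}=-15$, so it is inactive. Every $n$-pass thus contains $K-1$ activations. □

Table 1 compares the two situations.

**Table 1.** Worst-case number of activations of the steepest descent curve of (1)

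| Case | All Hessians equal to $\mathrm{Id}$ | Hessians within any fixed $\delta>0$ of $\mathrm{Id}$ |
|---|---|---|
| $m=2$, $n\ge4$ | at most $1$ | at least $2^{\lfloor (n-1)/3\rfloor}$ |
| $n=2$ | $O(m)$ | $\Omega(m^2)$ |
| $n=3$ | $O(m^2)$ | $\Omega(m^3)$ |
| $n\ge2$ fixed | $O(m^{\lceil n/2\rceil})$ | $\Omega(m^n)$ |

## 5. Conclusions

The bounds behind the finite termination property of [5] do not extend to any neighborhood of the identity Hessian. Already for two functions, the number of activations has no bound in terms of $m$ and the condition numbers alone, and no bound polynomial in the dimension. The failure occurs on an open set of data, so it cannot be removed by a general position assumption. In the plane and in space, the worst case grows by at least a factor of order $m$.

The examples use widely separated scales and specially chosen starting points. They say nothing about typical measurement data or about methods that leave the descent curve. We have not tried to optimize the base $2^{1/3}$, and we prove no upper bound for unequal Hessians. In particular, we do not know whether two convex quadratics in $\mathbb R^n$ always allow at most $2^{O(n)}$ activations.

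## 6. References

[1] Amenta N., Ziegler G.M.; *Deformed products and maximal shadows of polytopes*, Contemporary Mathematics 223, 1999, pp. 57–90.

[2] Brézis H.; *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam 1973.

[3] Dem'yanov V.F., Malozemov V.N.; *Introduction to Minimax*, Dover, New York 1990.

[4] Fischer K., Gärtner B., Kutz M.; *Fast smallest-enclosing-ball computation in high dimensions*, Proc. ESA 2003, Lecture Notes in Computer Science 2832, pp. 630–641.

[5] Gläser A., Grossmann C., Lunze U.; *The finite termination property of an algorithm for solving the minimum circumscribed ball problem*, Schedae Informaticae 21, 2012, pp. 127–139.

[6] Goldfarb D., Sit W.Y.; *Worst case behavior of the steepest edge simplex method*, Discrete Appl. Math. 1, 1979, pp. 277–285.

[7] Hare W.L., Lewis A.S.; *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal. 11, 2004, pp. 251–266.

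[8] Hopp T.H., Reeve C.P.; *An algorithm for computing the minimum covering sphere in any dimension*, NIST Interagency Report, Gaithersburg 1996.

[9] Klee V., Minty G.J.; *How good is the simplex algorithm?*, in: Inequalities III, Academic Press, New York 1972, pp. 159–175.

[10] McMullen P.; *The maximum numbers of faces of a convex polytope*, Mathematika 17, 1970, pp. 179–184.

[11] Morin T.L., Prabhu N., Zhang Z.; *Complexity of the gravitational method for linear programming*, J. Optim. Theory Appl. 108, 2001, pp. 633–658.

[12] Shen J., Pang J.-S.; *Linear complementarity systems: Zeno states*, SIAM J. Control Optim. 44, 2005, pp. 1040–1066.
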